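# Off-the-Grid Recovery with Multiple Measurement Vectors: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atomic norm minimization recovers an ensemble of spectrally sparse signals from a few random entries when the common frequencies are separated. We give a short, self-contained proof of the exact recovery theorem of Li and Chi for this problem. The dual polynomial is built one sample at a time and analyzed with the inequality $e^z\le 1+z+z^2$ for $|z|\le1$. No matrix concentration inequality or earlier certificate is invoked. The argument proves more than the original statement: the signs may be arbitrary, and order $r\log n$ samples per vector suffice in place of $r\log r\log n$. We also give a short proof of their covariance estimation theorem. Their expected-error bound for denoising is false as printed, and we prove a corrected version with the same regularization parameter.

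## I. Introduction

A signal of length $n$ made of $r$ sinusoids on the DFT grid can be recovered from order $r\log n$ random samples [1]. Physical frequencies need not lie on a grid, and the atomic norm [2] gives a convex program that does not require one. Candès and Fernandez-Granda [3] showed that this program identifies frequencies separated by about $4/n$ from complete data. Tang, Bhaskar, Shah and Recht [4] showed that order $r\log r\log n$ random samples suffice if the signs are random.

Li and Chi [5] studied multiple measurement vectors (MMV) that share their frequencies. They state three performance guarantees, for exact recovery, denoising and covariance estimation. We take exact recovery [5, Theorem 2] as the main theorem and treat the other two as well. Its proof is omitted in [5], which refers to the construction in [4].

### A. Contributions and Comparisons to Related Work

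The proof in [4] starts from the squared Fejér kernel certificate of [3], which rests on numerical kernel estimates. It then inverts a random interpolation matrix and controls the perturbations of the certificate and its derivatives, using matrix and vector concentration together with the random signs. Yang and Xie [6] extend this route to MMV when all vectors share one sampling set.

The closest argument to ours is that of Poon, Keriven and Peyré [7]. For a single vector, they remove the random signs by adapting the golfing scheme of Gross [8] and Candès and Plan [9], and then correct an approximate certificate to an exact one. Each batch of samples must pass separate tests on the residual, the far region and the curvature, and failed batches are discarded. Their sample bound contains a term $r\log r\log(r/\delta)$.

Our proof has three steps.

1. **Interpolation.** We use the Hann kernel. Its product formula and one identity bound the certificate near the frequencies, and all constants can be checked by hand.
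2. **Sampling.** We run one recursion whose steps have bounded length. A single sup-norm estimate then does the work of the separate tests, and there are no batches.
3. **Exactness.** We apply the same recursion to the coordinate vectors. This gives exact interpolation and uniqueness without a random matrix estimate.

Several ideas are borrowed. Interpolating values and derivatives through a diagonally dominant system comes from [3]. Correcting a residual with fresh samples is golfing [8], and exact certificates are obtained from golfing in [7], [10]. Our one-sample update is of the randomized Kaczmarz type [11], and its analysis is an exponential drift argument in the spirit of [12]. The contribution here is the choice of kernel and step rule, and the resulting short proof. We are not aware of an earlier $r\log(n/\delta)$ bound for this program under random entrywise sampling, even for one vector.

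### B. Organization and Notation

Section II sets up the model. Section III treats exact recovery and denoising, Section IV treats covariance estimation, and Section V concludes. The proofs are in the Appendix.

We write $j=\sqrt{-1}$ and $\langle Y,X\rangle=\operatorname{Re}\operatorname{Tr}(Y^*X)$. The letter $C$ denotes an absolute constant that may change between occurrences, while $C_0,C_1,C_2$ are fixed absolute constants.

We use Bernstein's classical inequality [13]: a trigonometric polynomial $q$ of degree $D$ and period $P$ satisfies
$$\|q'\|_\infty\le (2\pi D/P)\,\|q\|_\infty. \tag{1}$$

## II. Signal Model and Atomic Norm

Let $a(f)=n^{-1/2}(e^{j2\pi tf})_{t=0}^{n-1}$ for $f\in[0,1)$. An ensemble of $L$ signals with frequency set $\mathcal F=\{f_1,\dots,f_r\}$ is a matrix
$$X^\star=\sum_{k=1}^r c_k\,a(f_k)b_k^*\in\mathbb C^{n\times L},\qquad c_k>0,\quad \|b_k\|_2=1 .$$

The atomic norm $\|X\|_{\mathcal A}$ is the least value of $\sum_k c_k$ over all finite representations of $X$ in this form, with arbitrary frequencies. The minimum is attained because the set of atoms $a(f)b^*$ is compact. The dual norm is
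$$\|Y\|_{\mathcal A}^*=\max_f\|Y^*a(f)\|_2 .$$

## III. Atomic Norm Minimization

### A. Recovery from Partial Noiseless Observations

Given the entries of $X^\star$ on a set $\bar\Omega\subset\{0,\dots,n-1\}\times\{1,\dots,L\}$, consider
$$\min_X\ \|X\|_{\mathcal A}\quad\text{s.t.}\quad X_{\bar\Omega}=X^\star_{\bar\Omega}. \tag{2}$$

**Theorem 1.** *Let $n\ge5$ and $0<\delta<1$. Fix any $X^\star$ whose frequencies have pairwise wrap-around distances at least $1/\lfloor (n-1)/4\rfloor$. Let $\bar\Omega$ be a uniformly random set of size*
$$m\ge C\,L\,r\log(n/\delta). \tag{3}$$
*Then, with probability at least $1-L\delta$, $X^\star$ is the unique solution of (2).*

Theorem 2 of [5] has the same separation condition, which is meaningful only for $n\ge5$, and the same conclusion. It assumes random signs and
$$m\ge CL\max\Big\{\log^2\frac n\delta,\ r\log\frac r\delta\,\log\frac n\delta\Big\}.$$
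This maximum is at least $(\log 2)\,r\log(n/\delta)$: use the first term if $r=1$ and the second if $r\ge2$. So that theorem follows from Theorem 1 by conditioning on the coefficients.

The proof rests on two lemmas. Put $N=4\lfloor (n-1)/4\rfloor$, so that $N<n\le 2N$, and rescale the frequencies to $x_k=Nf_k$. The points of
$$S=\{x_1,\dots,x_r\}+N\mathbb Z$$
are called *nodes*. They are at least $4$ apart, so $r\le N/4$. Let $d(x)$ be the distance from $x\in\mathbb R$ to $S$. Define
$$\phi_t(x)=e^{j2\pi(t-N/2)x/N},\qquad \mathcal P=\operatorname{span}\{\phi_0,\dots,\phi_N\},$$
and, for $q\in\mathcal P$,
$$\Psi q=\big(q(x_k),q'(x_k)\big)_{k=1}^r\in\mathbb C^{2r}.$$
By (1), $\|q'\|_\infty\le\pi\|q\|_\infty$ on $\mathcal P$.

The first lemma gives a certificate for complete data. It is proved in Appendix A.

**Lemma 1.** *There is a linear map $H:\mathbb C^{2r}\to\mathcal P$ with $\Psi H=I$ and the following properties.*

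*(a) For every $v$,*
$$\|Hv\|_\infty\le C\|v\|_\infty,\qquad \int_0^N|Hv|\le C\|v\|_1,\qquad \int_0^N|Hv|^2\le C\|v\|_2^2 .$$

*(b) Let $b_1,\dots,b_r\in\mathbb C^L$ be any unit vectors. Obtain $\bar Q:\mathbb R\to\mathbb C^L$ by applying $H$ in each coordinate to the data $(b_k,0)_{k=1}^r$. Then*
$$\|\bar Q(x)\|_2\le 1-\tfrac1{20}\min\{1,d(x)^2\}.$$

For column $l$ we may use only the polynomials in
$$\mathcal P_l=\operatorname{span}\{\phi_t:\ t\le N,\ (t,l)\in\bar\Omega\}.$$
The second lemma says that these suffice to imitate $H$. It is proved in Appendix B.

**Lemma 2.** *Let $0<\varepsilon\le\frac12$, $\Lambda\ge1$ and $m\ge C_0\,rL\Lambda/\varepsilon^2$. Fix $l$ and $v\in\mathbb C^{2r}$ with $\|v\|_2=1$. With probability at least $1-16ne^{-\Lambda}$, some $q\in\mathcal P_l$ satisfies*
$$\|\Psi q-v\|_2\le e^{-\Lambda},\qquad \|q-H\Psi q\|_\infty\le C_1\varepsilon/\sqrt r .$$

The factor $1/\sqrt r$ lets us treat the columns separately. Their interpolation data have total squared norm $r$, so their squared errors sum to $O(\varepsilon^2)$ for every $L$. Appendix C completes the proof of Theorem 1 in this way.

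### B. Denoising

Let $Z=X^\star+W$, where $W$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries and $n\ge2$. Consider
$$\hat X=\arg\min_X\ \tfrac12\|X-Z\|_F^2+\tau\|X\|_{\mathcal A}.$$
With $\ell=\log(8\pi nL\log n)$, the parameter chosen in [5] is given by
$$\tau^2=\sigma^2\Big(1+\frac1{\log n}\Big)\Big(L+\ell+\sqrt{2L\ell}+\sqrt{\pi L/2}+1\Big).$$

Theorem 3 of [5], relying on [14, Theorem 1], asserts that $\mathbb E\|\hat X-X^\star\|_F^2\le2\tau\|X^\star\|_{\mathcal A}$. This cannot hold for all signals. If $X^\star=0$, the right side vanishes, but $\hat X\ne0$ on the event $\|W\|_{\mathcal A}^*>\tau$, which has positive probability. Since $\hat X$ is a $1$-Lipschitz function of $Z$, the bound also fails for all sufficiently small nonzero signals.

The following correction is proved in Appendix D.

**Theorem 2.** *For this $\tau$, we have $\mathbb E\|W\|_{\mathcal A}^*\le\tau$. With probability at least $1-1/(8L)$, we have $\|\hat X-X^\star\|_F^2\le2\tau\|X^\star\|_{\mathcal A}$. Moreover,*
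$$\frac1L\,\mathbb E\|\hat X-X^\star\|_F^2\le\frac{2\tau}{L}\|X^\star\|_{\mathcal A}+\frac{n\sigma^2}{32L^2}.$$

The first assertion is the noise estimate derived in the appendix of [5]. The added term decays as $L^{-2}$, so the error per vector still vanishes as $L\to\infty$ when $\|X^\star\|_{\mathcal A}=o(\sqrt L)$.

## IV. Structured Covariance Estimation

Let $\mathcal T(u)$ be the Hermitian Toeplitz matrix with first column $u$. Suppose the $L$ signals are i.i.d. $\mathcal{CN}(0,\Sigma^\star)$, where $\Sigma^\star=\mathcal T(u^\star)$ has rank $r$. Each signal is observed on the same fixed set $\Omega\subset\{0,\dots,n-1\}$.

A subscript $\Omega$ denotes the corresponding principal submatrix, and $\Sigma_{\Omega,L}$ is the sample covariance of the observations. Let $\hat u$ solve
$$\min_{\mathcal T(u)\succeq0}\ \tfrac12\|\mathcal T(u)_\Omega-\Sigma_{\Omega,L}\|_F^2+\lambda\operatorname{Tr}\mathcal T(u). \tag{4}$$

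**Theorem 3.** *Put $r_{\rm eff}=\operatorname{Tr}\Sigma_\Omega^\star/\|\Sigma_\Omega^\star\|$ and $\mu=\log(Ln)/L$. Suppose*
$$\lambda\ge C\max\{\sqrt{r_{\rm eff}\,\mu},\ r_{\rm eff}\,\mu\}\,\|\Sigma^\star_\Omega\| .$$
*With probability at least $1-1/L$, the following hold.*

- *Under full observation, $\|\mathcal T(\hat u-u^\star)\|_F\le4\lambda\sqrt r$.*
- *If $\Omega$ is a complete sparse ruler, meaning that its differences include $0,\dots,n-1$, then $n^{-1/2}\|\hat u-u^\star\|_2\le4\lambda\sqrt r$.*

This is [5, Theorem 4] with $4$ in place of $16$. The proof there imports a cone condition for the nuclear norm and an operator-norm bound for sample covariances. Appendix E needs neither. Positivity replaces the first, and a Frobenius bound obtained entry by entry replaces the second.

## V. Conclusion

Exact off-the-grid recovery follows from one interpolation lemma and one stochastic recursion, with arbitrary signs and order $r\log(n/\delta)$ samples per vector. Because the theorem covers identical columns, it does not capture the gain from diverse measurement vectors observed in [5]. Quantifying that gain would require further assumptions on the coefficients.

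## Appendix

### A. Proof of Lemma 1

We use the Hann kernel
$$K(y)=\frac{\sin\pi y}{\pi y(1-y^2)}=\prod_{i\ge2}\Big(1-\frac{y^2}{i^2}\Big).$$
The integrable functions $K(y)$ and $yK(y)$ equal $\int_{-1/2}^{1/2}w(\omega)e^{j2\pi\omega y}\,d\omega$ with $w=1+\cos2\pi\omega$ and $w=-j\sin2\pi\omega$, respectively. For coefficients that are $N$-periodic in $s\in S$, set
$$q(x)=\sum_{s\in S}g_s(x-s),\qquad g_s(y)=(\alpha_s+\beta_sy)K(y).$$
Then $q$ is $N$-periodic with frequencies in $[-\frac12,\frac12]$, so $q\in\mathcal P$.

The estimates below hold for both scalar and $\mathbb C^L$-valued coefficients, with $|\cdot|$ the Euclidean norm. We measure a pair $(\alpha_s,\beta_s)$ by the norm $A_s=|\alpha_s|/3+|\beta_s|$.

**Tails.** For $y\ge3$, both $h=1/(y^2-1)$ and $h=1/(y(y^2-1))$ are products of at most three factors $1/(y-c)$ with $y-c\ge2$. Hence $|h'|\le\frac32h$ and $0\le h''\le3h$. It follows that
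$$|(h\sin\pi y)'|\le\sqrt{\pi^2+9/4}\;h\le4h,\qquad |(h\sin\pi y)''|\le\sqrt{\pi^4+9\pi^2}\;h\le16h .$$
Using parity for negative $y$, we obtain
$$|g_s^{(\nu)}(y)|\le\frac{4^\nu A_s}{\pi(y^2-1)}\qquad(|y|\ge3,\ \nu=0,1,2). \tag{5}$$

Let $\sum'$ omit one node nearest to $x$. The $i$th nearest remaining node is at distance at least $2i$ from $x$, because $i+1$ nodes span a length of at least $4i$. If $d(x)\le1$, the first is at distance at least $3$. Since $\sum_{i\ge1}(4i^2-1)^{-1}=\frac12$,
$$\sum_s{}'\frac1{\pi((x-s)^2-1)}\le
\begin{cases}\frac1{2\pi}&\text{for all }x,\\[2pt] \frac1\pi\big(\frac12-\frac13+\frac18\big)<\frac1{10}&\text{if }d(x)\le1.\end{cases} \tag{6}$$

**Construction and part (a).** Since $g_s(0)=\alpha_s$ and $g_s'(0)=\beta_s$, we have $\Psi q=(I+\Gamma)(\alpha,\beta)$, where $\Gamma$ collects the contributions of the other nodes. By (5), a node $s'$ contributes to a node $s\neq s'$ a pair of norm at most
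$$\frac{13}{3\pi((s-s')^2-1)}\,A_{s'}.$$
These weights are symmetric in $s,s'$, and by (6) they sum to at most $13/30$ over either index. So $\Gamma$ has operator norm at most $13/30$ for each of the norms $\max_kA_{x_k}$ and $\sum_kA_{x_k}$. Thus $(I+\Gamma)^{-1}$ exists and has norm at most $30/17$ for both.

Let $Hv$ be the polynomial with coefficients $(I+\Gamma)^{-1}v$. The first two bounds in (a) follow from $|g_s(y)|\le CA_s/(1+y^2)$. For the third, let $e_i$ be the standard basis and integrate
$$|Hv|^2\le\Big(\sum_i|He_i|\Big)\Big(\sum_i|v_i|^2|He_i|\Big).$$
The first factor is at most $C$ by the first bound, and $\int_0^N|He_i|\le C$ by the second.

**Part (b).** Here $A_s\le\frac{30}{17}\cdot\frac13<0.6$ for all $s$. Translate so that a node nearest to $x$ is $0$, with prescribed value $b$, and put $T=\bar Q-g_0$. By (5) and (6),
$$|T|\le0.06,\qquad|T'|\le0.24,\qquad|T''|\le0.96\qquad\text{on }[-1,1].$$
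The interpolation conditions read $\alpha_0=b-T(0)$ and $\beta_0=-T'(0)$. Writing $K=K(x)$, we get
$$\bar Q(x)=Kb+(1-K)T(x)+K\big[T(x)-T(0)-xT'(0)\big]. \tag{7}$$

Suppose $|x|\le1$. The product formula gives $K>0$ and
$$1/K\ge1+(\pi^2/6-1)x^2\ge1+0.6x^2 .$$
Hence $Kx^2\le(1-K)/0.6$ and $1-K\ge\frac38x^2$. By (7) and Taylor's formula,
$$|\bar Q(x)|\le K+0.06(1-K)+0.48Kx^2\le1-0.14(1-K)\le1-x^2/20 .$$

Suppose $|x|>1$. From $|\sin\pi x|\le\pi(|x|-1)$ we get $|K|\le|xK|\le\frac12$. Therefore $|g_0(x)|\le\frac12(1.06+0.24)=0.65$. For $|y|\ge2$ we have $|g_s(y)|\le\frac32A_s/(\pi(y^2-1))$, so (6) gives $|T(x)|\le0.9/(2\pi)<0.15$. Thus $|\bar Q(x)|<0.8$. ∎

### B. Proof of Lemma 2

Draw positions $(t_i,l_i)$, $i=1,\dots,m$, independently and uniformly. Enlarge the set of distinct positions to size $m$ by adding uniformly chosen new ones. By symmetry the resulting set is uniform, so we may take it to be $\bar\Omega$. Write $\mathbb E_i$ for expectation given the first $i-1$ draws.

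**One sample.** Suppose $u_i\in\mathbb C^{2r}$ is determined by the first $i-1$ draws. Expand $Hu_i=\sum_t\gamma_t\phi_t$, with $\gamma_t=0$ for $t>N$, and set
$$p_i=nL\,\mathbf 1\{l_i=l\}\,\gamma_{t_i}\phi_{t_i}\in\mathcal P_l,\qquad Z_i=4\sqrt r\,\|p_i\|_\infty .$$
Then $\mathbb E_ip_i=Hu_i$, so $\mathbb E_i\Psi p_i=u_i$. Also $\|\Psi p_i\|_2\le Z_i$, since $1+\pi^2<16$.

Lemma 1(a) and Parseval's identity give $|\gamma_t|\le C\sqrt r\,\|u_i\|_2/N$ and $\sum_t|\gamma_t|^2\le C\|u_i\|_2^2/N$. Since $n\le2N$,
$$Z_i\le B\|u_i\|_2,\qquad\mathbb E_iZ_i^2\le B\|u_i\|_2^2,\qquad\text{where } B=C_2rL\ge1. \tag{8}$$

**The recursion.** Take $C_0=12C_2$ and $\eta=12\Lambda/m$, so that $B\eta\le\varepsilon^2\le\frac14$. Start from $v_0=\Lambda v$. At step $i$, put
$$\rho=\|v_{i-1}\|_2,\qquad\kappa=\eta(1-e^{-\rho}),\qquad u_i=\kappa\,v_{i-1}/\rho,\qquad v_i=v_{i-1}-\Psi p_i,$$
with $u_i=0$ if $\rho=0$. Note that $\|u_i\|_2=\kappa\le\eta\min\{1,\rho\}$. The required polynomial will be
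$$q=\Lambda^{-1}\sum_{i=1}^mp_i\in\mathcal P_l,\qquad\text{for which}\quad\Psi q=v-v_m/\Lambda .$$

**The residual.** By (8) and $B\kappa\le\rho$,
$$\mathbb E_i\|v_i\|_2^2\le\rho^2-2\rho\kappa+B\kappa^2\le(\rho-\kappa/2)^2 .$$
So the increment $D=\|v_i\|_2-\rho$ satisfies $\mathbb E_iD\le-\kappa/2$. Moreover, $|D|\le Z_i\le1$ and $\mathbb E_iD^2\le B\kappa^2\le\kappa/4$. The inequality $e^D\le1+D+D^2$ now yields
$$\mathbb E_i\big(e^{\|v_i\|_2}-1\big)\le e^\rho(1-\kappa/4)-1=(1-\eta/4)(e^\rho-1).$$
Iterating gives
$$\mathbb E\|v_m\|_2\le \mathbb E\big(e^{\|v_m\|_2}-1\big)\le e^{\Lambda-\eta m/4}=e^{-2\Lambda}.$$
By Markov's inequality, $\|v_m\|_2\le e^{-\Lambda}$ except with probability $e^{-\Lambda}$. This gives the first bound of the lemma.

**The sampling error.** Let $w=\sum_i(p_i-Hu_i)\in\mathcal P$. Fix $x\in\mathbb R$ and $\zeta\in\{\pm1,\pm j\}$, and define
$$\xi_i=\frac{\sqrt r}{\varepsilon}\operatorname{Re}\big[\zeta\,(p_i-Hu_i)(x)\big].$$
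We have $\mathbb E_i\xi_i=0$. By (8) and $\|u_i\|_2\le\eta$,
$$|\xi_i|\le B\eta/\varepsilon\le1,\qquad\mathbb E_i\xi_i^2\le B\eta^2/\varepsilon^2\le\eta .$$
The same exponential inequality gives $\mathbb E_ie^{\xi_i}\le e^\eta$, hence $\mathbb E\exp(\sum_i\xi_i)\le e^{12\Lambda}$. So $\sum_i\xi_i\le13\Lambda$ except with probability $e^{-\Lambda}$.

Apply this to the four values of $\zeta$ and the $4N$ points of $\frac14\mathbb Z\cap[0,N)$. Modulo $N$, every real number is within $\frac18$ of one of these points. By (1),
$$\|w\|_\infty\le13\sqrt2\,\Lambda\varepsilon/\sqrt r+\tfrac\pi8\|w\|_\infty,$$
and therefore $\|w\|_\infty\le C\Lambda\varepsilon/\sqrt r$.

Finally, $I-H\Psi$ annihilates the range of $H$, so $q-H\Psi q=(w-H\Psi w)/\Lambda$. By Lemma 1(a) and (1), $\|H\Psi w\|_\infty\le C\|w\|_\infty$. This gives the second bound. The total failure probability is at most $(16N+1)e^{-\Lambda}\le16ne^{-\Lambda}$. ∎

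### C. Proof of Theorem 1

Take $\varepsilon=\min\{\frac12,\frac1{400C_1}\}$ and $\Lambda=\log(16n^2/\delta)\le4\log(n/\delta)$. By (3), Lemma 2 applies.

Let $z_l\in\mathbb C^{2r}$ be the $l$th coordinate of the data $(e^{-j\pi x_k}b_k,0)_{k=1}^r$. Then $\sum_l\|z_l\|_2^2=r$, and Lemma 1(b) applies to $\bar Q=(Hz_l)_{l=1}^L$.

**Exact interpolation.** Fix $l$. Write $z_l=\|z_l\|_2\,e_0$ with $e_0$ a unit vector, and let $e_1,\dots,e_{2r}$ be the standard basis. Apply Lemma 2 to these $2r+1\le n$ vectors. Except with probability $16n^2e^{-\Lambda}=\delta$, we obtain $q_0,\dots,q_{2r}\in\mathcal P_l$ with
$$\|\Psi q_i-e_i\|_1\le\sqrt{2r}\,e^{-\Lambda}\le\tfrac12,\qquad\|q_i-H\Psi q_i\|_\infty\le\frac1{400\sqrt r}.$$

The matrix $G=[\Psi q_1,\dots,\Psi q_{2r}]$ is within $\frac12$ of $I$ in the $\ell_1$ operator norm. It therefore has an inverse of norm at most $2$. In particular,
$$\Psi\mathcal P_l=\mathbb C^{2r}. \tag{9}$$
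The vector $\theta=G^{-1}(e_0-\Psi q_0)$ has $\|\theta\|_1\le1$. Hence the polynomial $Q_l=\|z_l\|_2\,\big(q_0+\sum_{i\ge1}\theta_iq_i\big)\in\mathcal P_l$ satisfies
$$\Psi Q_l=z_l,\qquad\|Q_l-Hz_l\|_\infty\le\frac{\|z_l\|_2}{200\sqrt r}. \tag{10}$$
With probability at least $1-L\delta$, (9) and (10) hold for every $l$. We work on this event.

**The certificate.** The difference $R_l=Q_l-Hz_l$ vanishes together with its derivative at every node. By (1), $\|R_l''\|_\infty\le\pi^2\|R_l\|_\infty$. Taylor's formula then gives
$$|R_l(x)|\le5\|R_l\|_\infty\min\{1,d(x)^2\}.$$
Put $Q=(Q_l)_{l=1}^L$. Summing squares over $l$ and using (10), we get $\|Q(x)-\bar Q(x)\|_2\le\frac1{40}\min\{1,d(x)^2\}$. By Lemma 1(b), $\|Q(x)\|_2<1$ for $x\notin S$.

Since $Q_l\in\mathcal P_l$, there is a matrix $Y$ supported on $\bar\Omega$ with $Y^*a(f)=e^{j\pi Nf}Q(Nf)$. It satisfies
$$Y^*a(f_k)=b_k\ \text{ for all }k,\qquad\|Y^*a(f)\|_2<1\ \text{ for }f\notin\mathcal F .$$

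**Uniqueness.** Let $X$ be feasible for (2) with $\|X\|_{\mathcal A}\le\|X^\star\|_{\mathcal A}$. Choose a representation $X=\sum_i\hat c_i\,a(\hat f_i)\hat b_i^*$ that attains its norm. Then
$$\sum_kc_k=\langle Y,X^\star\rangle=\langle Y,X\rangle\le\sum_i\hat c_i\|Y^*a(\hat f_i)\|_2\le\sum_i\hat c_i\le\sum_kc_k .$$
Equality holds throughout, so every $\hat f_i$ lies in $\mathcal F$.

Column $l$ of $X-X^\star$ thus has the form $\sum_k\mu_ka(f_k)$, and it vanishes at the observed positions. This says that $\sum_k\mu_ke^{j\pi x_k}q(x_k)=0$ for all $q\in\mathcal P_l$. By (9), every $\mu_k$ is zero. Hence $X=X^\star$. ∎

### D. Proof of Theorem 2

**The noise.** Let $F(f)=\|W^*a(f)\|_2^2/\sigma^2$ and $U=\max F=(\|W\|^*_{\mathcal A})^2/\sigma^2$. Put
$$\kappa=(1+1/\log n)^{-1},\qquad t=L+\ell+\sqrt{2L\ell},$$
so that $\sigma^2t/\kappa\le\tau^2$.

The function $F$ is a nonnegative trigonometric polynomial of degree less than $n$. Applying (1) twice to $F-U/2$ gives $|F''|\le2\pi^2n^2U$. Hence $F\ge\kappa U$ on an interval of length $J=2/(\pi n\sqrt{1+\log n})$ centered at a maximizer. Each $F(f)$ is a sum of $L$ independent standard exponential variables, so for $0<\theta<1$,
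$$J\,\mathbb Ee^{\theta\kappa U}\le\int_0^1\mathbb Ee^{\theta F(f)}\,df=(1-\theta)^{-L}.$$

Choose $\theta$ with $\theta/(1-\theta)=\sqrt{2\ell/L}$. Then
$$-L\log(1-\theta)\le L\theta+\frac{L\theta^2}{2(1-\theta)}=\theta t-\ell ,$$
and consequently
$$\mathbb Ee^{\theta(\kappa U-t)}\le\frac{e^{-\ell}}{J}=\frac{\sqrt{1+\log n}}{16L\log n}\le\frac1{8L}. \tag{11}$$
Jensen's inequality gives $\mathbb EU\le t/\kappa$, hence $\mathbb E\|W\|^*_{\mathcal A}\le\tau$. Markov's inequality gives $\mathbb P(\|W\|^*_{\mathcal A}>\tau)\le1/(8L)$.

**The error.** We adapt the argument of [14, Proposition 1]. Let $D=\hat X-X^\star$ and $W_0=\min\{1,\tau/\|W\|^*_{\mathcal A}\}\,W$. The matrix $W-D$ is a subgradient of $\tau\|\cdot\|_{\mathcal A}$ at $\hat X$, and $\|W_0\|^*_{\mathcal A}\le\tau$. Therefore
$$\begin{aligned}\|D\|_F^2&\le\langle W,D\rangle+\tau\|X^\star\|_{\mathcal A}-\tau\|\hat X\|_{\mathcal A}\\&\le\langle W-W_0,D\rangle+\tau\|X^\star\|_{\mathcal A}-\langle W_0,X^\star\rangle .\end{aligned}$$
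When $W=W_0$, this is at most $2\tau\|X^\star\|_{\mathcal A}$, which proves the probability bound.

In general, use $2\langle W-W_0,D\rangle\le\|W-W_0\|_F^2+\|D\|_F^2$. Since $\mathbb EW_0=0$ by symmetry,
$$\mathbb E\|D\|_F^2\le2\tau\|X^\star\|_{\mathcal A}+\mathbb E\|W-W_0\|_F^2 .$$
By Parseval's identity, $\|W\|_F^2\le n\sigma^2U$. Using $z_+^2\le e^z$, we obtain
$$\frac{\|W-W_0\|_F^2}{n\sigma^2}\le\big(\sqrt U-\sqrt{t/\kappa}\big)_+^2\le\frac{(\kappa U-t)_+^2}{4\kappa t}\le\frac{e^{\theta(\kappa U-t)}}{4\kappa\theta^2t}.$$
Now $t\ge\frac12(\sqrt L+\sqrt{2\ell})^2$ gives $\theta^2t\ge\ell$. Also $\kappa>0.4$ and $\ell>3$, so $\kappa\theta^2t\ge1$. By (11), $\mathbb E\|W-W_0\|_F^2\le n\sigma^2/(32L)$. ∎

### E. Proof of Theorem 3

We may assume $L\ge2$. Let $E=\Sigma_{\Omega,L}-\Sigma_\Omega^\star$, and let $s_i$ be the eigenvalues of $\Sigma^\star_\Omega$. In an eigenbasis, $E_{ik}$ is $\sqrt{s_is_k}$ times an average of $L$ independent copies of $g_i\bar g_k-\mathbf 1\{i=k\}$, where the $g_i$ are i.i.d. $\mathcal{CN}(0,1)$.

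These variables are centered, and their subexponential norms are bounded by an absolute constant. By the scalar Bernstein tail bound [15, Theorem 2.8.1], such an average has modulus at most $C\max\{\sqrt{t/L},t/L\}$ except with probability $4e^{-t}$. Take $t=\log(4Ln^2)\le4\log(Ln)$ and a union bound over the entries. With probability at least $1-1/L$,
$$\|E\|_F\le C\max\{\sqrt\mu,\mu\}\operatorname{Tr}\Sigma^\star_\Omega\le\lambda\sqrt r ,$$
where the last step uses $r_{\rm eff}\le r$.

Let $D=\mathcal T(\hat u-u^\star)$, and let $P$ be the orthogonal projector onto the range of $\Sigma^\star$. Positivity gives $\operatorname{Tr}((I-P)D)=\operatorname{Tr}((I-P)\mathcal T(\hat u))\ge0$. Hence
$$-\operatorname{Tr}D\le-\operatorname{Tr}(PD)\le\sqrt r\,\|D\|_F .$$
Comparing the objective of (4) at $\hat u$ and at $u^\star$, we find
$$\|D_\Omega\|_F^2\le2\langle E,D_\Omega\rangle-2\lambda\operatorname{Tr}D\le4\lambda\sqrt r\,\|D\|_F .$$

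Under full observation $D_\Omega=D$, which gives the first claim. For a complete ruler, every diagonal of $D$ meets $\Omega\times\Omega$ and has at most $n$ entries. So $\|D\|_F\le\sqrt n\,\|D_\Omega\|_F$, and
$$\|\hat u-u^\star\|_2\le\|D_\Omega\|_F\le4\lambda\sqrt{rn}.$$
This is the second claim. ∎
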